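# Homogeneous Self-Dual Embedding as a Preconditioner for the Douglas-Rachford Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous self-dual embedding is normally used to detect infeasibility. We ask what it does to the Douglas-Rachford algorithm when the problem is solvable. We consider problems with linear constraints and a separable piecewise linear objective, with Gaussian noise added to the data. On the solvable instances, the algorithm applied to Banjac's perspective embedding reaches tolerance $\varepsilon$ in an expected number of iterations that is polynomial in the problem size, the inverse noise level, and $\log(1/\varepsilon)$. No bound on the solution is assumed. For linear programs, where the method is the basic SCS iteration, the bound is linear in $\log(1/\varepsilon)$. Without the embedding, the expectation grows at least like $1/\varepsilon$, already for standard Gaussian linear programs. The embedding thus improves the expected dependence on the tolerance exponentially.

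## 1 Introduction

The *homogeneous self-dual embedding (HSDE)* [YTM94, AY99] replaces a convex problem by a homogeneous feasibility problem whose solutions include infeasibility certificates. The SCS solver [OCPB16, O'D21] applies the *Douglas-Rachford algorithm (DRA)* [LM79] to such an embedding of a cone program, and H-PDLP [LT26] uses one with a primal-dual hybrid gradient (PDHG) method. Banjac [Ban26] recently used perspective functions to embed the problem of minimizing $f+g$ for arbitrary closed proper convex $f$ and $g$. Every splitting $f+g$ therefore comes with two algorithms built from the same proximity operators: the *plain* DRA, and the *embedded* DRA of [Ban26, Alg. 1].

The theoretical case for the embedded algorithm has rested on infeasible problems. On solvable problems both algorithms converge, and the extra variables look like overhead. However, O'Donoghue [O'D21] reported that the embedded method tends to be somewhat faster on feasible quadratic cone programs as well. We are not aware of a theorem that shows such an advantage.

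In this paper we prove that, for piecewise linear problems with random data, the advantage can be exponential in expectation. The plain DRA is slow when the optimal basis matrix is nearly singular, and this happens often enough to dominate the mean running time. But a nearly singular basis typically makes the solution large in the direction of the offending singular vectors. The embedding turns the direction of the solution into a ray of fixed points, which removes the slow mode. We combine this observation with a global iteration bound to obtain a smoothed analysis in expectation. It covers box constraints and $\ell_1$ terms directly, without conic reformulation.

Smoothed polynomial bounds in expectation are known for simplex and interior-point methods [ST04, DST11]. The closest results that we know for first-order methods hold with high probability. They concern the perceptron [BD02], gradient methods for matrix games [AS24], and restarted PDHG for linear programs with a planted random solution [Xio25]. The bounds in [BD02, Xio25] grow at least like the reciprocal of the failure probability, so they give no finite expectation. The models in [AS24, Xio25] exclude the heavy-tailed solutions that cause our separation.

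We also use several known ideas. Local rates of DRA are governed by principal angles [BBN+14, DZ16]. Bounds with separate terms for identification and local convergence appear in [LY25, Xio25]. Treating the solution as an integration variable goes back to [ST03, ST04].

§2 recalls the embedded iteration, and §3 describes the problem class and states the results. §4 analyzes a fixed instance. §5 proves the upper bound and §6 the lower bound.

### 1.1 Notation

We follow [BC17] for convex analysis. The class of proper lower semicontinuous convex functions on $\mathbb R^d$ is $\Gamma_0(\mathbb R^d)$. The conjugate, closed perspective, and proximity operator of $h$ are $h^*$, $\widetilde h$, and $\operatorname{Prox}_h$. The identity is $\mathrm{Id}$, the Moore-Penrose inverse of $Q$ is $Q^\dagger$, and $\|\cdot\|_F$ is the Frobenius norm. For an event $E$ we write $\mathbb E[Y;E]=\mathbb E[Y1_E]$.

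## 2 Preliminaries on the Embedded Iteration

For $h\in\Gamma_0(\mathbb R^d)$, let $H(\xi,\nu)=h(\xi)+h^*(\nu)$ and define the closed convex cone
$$\mathcal K_h=\{(\xi,\nu,\tau,\kappa)\mid \widetilde H(\xi,\nu,\tau)\le-\kappa\}.$$

**Proposition 2.1** ([Ban26, §3.5, §4.1]). The polar of $\mathcal K_h$ is $\{(\nu,\xi,\kappa,\tau)\mid(\xi,\nu,\tau,\kappa)\in\mathcal K_h\}$. The projection $(\xi,\nu,\tau,\kappa)$ of a point $(p,p,r,r)$ onto $\mathcal K_h$ satisfies
$$\xi+\nu=p,\qquad \tau+\kappa=r,\qquad \langle\xi,\nu\rangle+\tau\kappa=0.$$

We write $\Pi_h(p,r)=(\xi,\tau)$ for this projection and set $R_h=2\Pi_h-\mathrm{Id}$. The embedded DRA [Ban26, Alg. 1], with its standard initialization, is
$$w^1=(0,1),\qquad w^{k+1}=Tw^k,\qquad T=\tfrac12(\mathrm{Id}+N),\qquad N=R_gR_f. \tag{1}$$
Its candidate solution is $(\xi^k,\nu^k)/\tau^k$, taken from the projection onto $\mathcal K_f$ at $w^k$. The plain DRA is
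$$p^1=0,\qquad p^{k+1}=T_0p^k,\qquad T_0=\tfrac12\big(\mathrm{Id}+(2\operatorname{Prox}_g-\mathrm{Id})(2\operatorname{Prox}_f-\mathrm{Id})\big), \tag{2}$$
with candidate solution $(\operatorname{Prox}_fp^k,\;p^k-\operatorname{Prox}_fp^k)$.

**Lemma 2.2.** Let $h\in\Gamma_0(\mathbb R^d)$.

1. $R_h$ is positively homogeneous, $\|R_hw\|=\|w\|$, and $\langle R_hw,R_hw'\rangle\ge\langle w,w'\rangle$. In particular, $R_h$ is nonexpansive.
2. If $\nu\in\partial h(\xi)$, then $\Pi_h(\xi+\nu,\,1-\langle\xi,\nu\rangle)=(\xi,1)$.
3. Suppose that $\operatorname{Prox}_h\zeta=P\zeta+a$ on an open set $\mathcal C$, where $P$ is an orthogonal projector. Then there is a linear form $\tau$ of norm at most one such that $\Pi_h(w)=(Pp+\tau(w)a,\,\tau(w))$ whenever $w=(p,r)$ satisfies $\tau(w)>0$ and $p/\tau(w)\in\mathcal C$. This form equals one at the arguments in part 2 with $\xi+\nu\in\mathcal C$.

*Proof.* We have $R_hw=(\xi-\nu,\tau-\kappa)$, so the first two claims of part 1 follow from Proposition 2.1. The description of the polar gives
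$$\langle R_hw,R_hw'\rangle-\langle w,w'\rangle=-2\big(\langle\xi,\nu'\rangle+\langle\nu,\xi'\rangle+\tau\kappa'+\kappa\tau'\big)\ge0.$$

In part 2, the Fenchel-Young equality puts $(\xi,\nu,1,-\langle\xi,\nu\rangle)$ in $\mathcal K_h$. Its permutation lies in the polar and is orthogonal to it, so the two form a Moreau decomposition.

For part 3, let $q=(\mathrm{Id}-2P)a$. On $\mathcal C$ we have $\langle\operatorname{Prox}_h\zeta,\zeta-\operatorname{Prox}_h\zeta\rangle=\langle q,\zeta\rangle-\|q\|^2$. Set $\tau(p,r)=(r+\langle q,p\rangle)/(1+\|q\|^2)$. For $\zeta\in\mathcal C$, the point $(\zeta,r)$ has the form in part 2 exactly when $\tau(\zeta,r)=1$. Homogeneity completes the proof. ∎

The operator $N$ inherits the properties in part 1.

## 3 Piecewise Linear Problems

### 3.1 Problem class and random model

Let $m,n\ge1$, $d=n+m$, and $\xi=(x,z)\in\mathbb R^n\times\mathbb R^m$. We minimize $f+g$, where
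$$f(\xi)=c^Tx+\iota_{Ax+z=b}(x,z),\qquad g(\xi)=\sum_{i=1}^d g_i(\xi_i).$$
Each $g_i\in\Gamma_0(\mathbb R)$ is polyhedral and attains its minimum at zero. This includes the problems of [Ban26, §6] without a quadratic term, normalized as suggested there. We call $g$ *conic* if every $g_i$ is the indicator of a cone. The problem is then a linear program, and if $x$ is free, (1) is the SCS algorithm [Ban26, §5.3].

The map $\operatorname{Prox}_{g_i}$ is piecewise affine with slopes $0$ and $1$. Let $\mathcal B_i$ be its finite set of kinks.

The data $D=(A,b,c)$, viewed as a Euclidean vector, are Gaussian with arbitrary mean $\bar D$, covariance $\sigma^2\mathrm{Id}$, and density $\phi$. We fix any $\beta\ge1$ such that:

- $\|\bar D\|\le\beta$ and $1/\beta\le\sigma\le\beta$;
- each $\mathcal B_i$ lies in $[-\beta,\beta]$, and its points are at least $1/\beta$ apart.

The symbol $\Lambda$ denotes $(d\beta)^C$ with an absolute constant $C$ that may change between occurrences.

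A *solution* is a pair $(\xi,\nu)$ with $\nu\in\partial f(\xi)$ and $-\nu\in\partial g(\xi)$. Let $\mathcal S$ be the event that a solution exists.

### 3.2 Main results

For $\varepsilon\in\left]0,1\right[$, we stop each algorithm when its relative residual is small:
$$K_\varepsilon=\min\{k\mid\|w^{k+1}-w^k\|\le\varepsilon\|w^k\|\},\qquad K^0_\varepsilon=\min\{k\mid\|p^{k+1}-p^k\|\le\varepsilon(1+\|p^k\|)\}.$$
The rule for $K_\varepsilon$ is the first termination criterion suggested in [Ban26, §4.6].

**Theorem 3.1.** The embedded DRA satisfies the following.

1. $\mathbb E[K_\varepsilon;\mathcal S]\le\Lambda\log^2(2/\varepsilon)$. If $g$ is conic, then $\mathbb E[K_\varepsilon;\mathcal S]\le\Lambda\log(2/\varepsilon)$.
2. $\mathbb E\big[\limsup_{\varepsilon\to0}K_\varepsilon/\log(1/\varepsilon);\,\mathcal S\big]\le\Lambda$.
3. Let $\gamma\in\left]0,1\right[$ and $\varepsilon\le\gamma^6/\Lambda$. On $\mathcal S$, outside an event of probability at most $\gamma$, the candidate at iteration $K_\varepsilon$ is within distance $\gamma$ of the solution.

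The *standard Gaussian linear program* is to minimize $c^Tx$ subject to $Ax\le b$, with $m\ge n$, $\bar D=0$, and $\sigma=\beta=1$.

**Theorem 3.2.** For the standard Gaussian linear program, $\mathbb P(\mathcal S)=\binom mn2^{-m}$, and the plain DRA satisfies the following.

1. $\mathbb E[K^0_\varepsilon\mid\mathcal S]\ge1/(\Lambda\varepsilon)$.
2. $\mathbb E\big[\liminf_{\varepsilon\to0}K^0_\varepsilon/\log(1/\varepsilon)\mid\mathcal S\big]=+\infty$.
3. Let $\gamma\in\left]0,1\right[$, and let $K\ge1$ be any random index at which, given $\mathcal S$, the candidate is within distance $1$ of the solution with probability at least $1-\gamma$. Then $\mathbb E[K\mid\mathcal S]\ge1/(\Lambda\gamma)$.

For $m=2n$ we have $\mathbb P(\mathcal S)\ge1/(2\sqrt n)$, so Theorem 3.1 also holds conditionally on $\mathcal S$. Table 1 compares the algorithms in this case. Its last row shows that the separation does not depend on the stopping rule chosen for the plain DRA.

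| Expected number of iterations | Embedded DRA | Plain DRA |
|---|---|---|
| to reach relative residual $\varepsilon$ | $\le\Lambda\log(2/\varepsilon)$ | $\ge1/(\Lambda\varepsilon)$ |
| per digit of accuracy, asymptotically | $\le\Lambda$ | $+\infty$ |
| for error $\gamma$ with probability $1-\gamma$ | $\le\Lambda\log(2/\gamma)$ | $\ge1/(\Lambda\gamma)$ |

*Table 1: Solvable standard Gaussian linear programs with $m=2n$. Here $\Lambda=d^{O(1)}$.*

**Remark 3.3.** We have not optimized the degree of $\Lambda$. Theorem 3.1 makes no claim about infeasible instances or quadratic objectives. Theorem 3.2 concerns iteration (2) itself, without restarts or rescaling.

### 3.3 Parametrizing the data by the solution

Each $\zeta\in\mathbb R^d$ determines
$$\xi=(x,z)=\operatorname{Prox}_g\zeta,\qquad \nu=(\alpha,y)=\xi-\zeta,$$
and these are exactly the pairs with $-\nu\in\partial g(\xi)$. Such a pair is a solution if and only if
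$$b=Ax+z,\qquad c=\alpha-A^Ty. \tag{3}$$

The kinks divide $\mathbb R^d$ into open boxes, which we call *cells*. On a cell, exactly one of $\xi_i,\nu_i$ varies with $\zeta_i$. Let $J$ index the varying entries of $x$, let $I$ index those of $y$, and put $B=A_{IJ}$.

For fixed $A$, the map $\zeta\mapsto(b,c)$ in (3) is affine on each cell. It is nonsingular precisely when $B$ is square and nonsingular, and its absolute Jacobian is then $\det(B)^2$. The empty matrix has determinant one.

Call $D$ *regular* if it has a solution in such a cell. That solution is isolated, hence unique by convexity of the solution set. For each $A$, the remaining solvable pairs $(b,c)$ lie in finitely many proper affine subspaces. We may therefore identify $\mathcal S$ with the set of regular data. On $\mathcal S$, the pair $(A,\zeta)$ has density
$$\det(B)^2\,\phi(A,\;Ax+z,\;\alpha-A^Ty). \tag{4}$$

We measure the size and margin of the solution by
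$$\varrho=1+\|\zeta\|,\qquad \mu=\min\{1,\min_i\operatorname{dist}(\zeta_i,\mathcal B_i)\},\qquad X=\varrho/\mu.$$

For $M\ge\beta$, let $\mathcal S_M=\{D\in\mathcal S\mid\|D\|\le M\}$. We write $a\lesssim b$ if $a\le(d\beta M)^Cb$ with $C$ absolute.

It will be convenient to center each cell. Let $\zeta^\circ$ be the point of its closure nearest to zero, and let $(\xi^\circ,\nu^\circ)$ be the associated pair. All their entries lie in $[-\beta,\beta]$. Set
$$\xi'=\xi-\xi^\circ,\quad \nu'=\nu-\nu^\circ,\quad b'=b-Ax^\circ-z^\circ,\quad c'=c+A^Ty^\circ-\alpha^\circ.$$
The vectors $x',z',\alpha',y'$ are supported on $J,I^c,J^c,I$, respectively, and
$$Ax'+z'=b',\qquad \alpha'-A^Ty'=c',\qquad v:=c'^Tx'=-b'^Ty'. \tag{5}$$

For a fixed cell, the affine map $D\mapsto(A,b',c')$ preserves volume, and it and its inverse have Lipschitz constants $\lesssim1$. Multiplying $\xi'$ and $\nu'$ by any two factors in $\left]0,1\right]$ keeps $\zeta$ in its cell.

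## 4 Convergence on a Fixed Instance

Throughout this section $D\in\mathcal S$ has solution $(\xi,\nu)$. We put
$$p^\star=\xi+\nu,\qquad w^\star=(p^\star,\,1-\langle\xi,\nu\rangle),\qquad \bar w=w^\star/\|w^\star\|,\qquad \delta=\frac1{4\beta^2\sqrt d\,X}.$$

### 4.1 Linearity near the solution

**Lemma 4.1.** We have $\|w^\star\|\le1/\delta$ and $\langle w^1,\bar w\rangle\ge\delta$. On the open ball of radius $\delta$ around $\bar w$, the operator $N$ coincides with an orthogonal matrix $U$, and $U\bar w=\bar w$.

*Proof.* Since $\operatorname{Prox}_{g_i}0=0$, we have $\xi_i\nu_i\le0$ and $|\xi_i|,|\nu_i|\le|\zeta_i|$. One of $\xi_i,\nu_i$ is constant on the cell and so has magnitude at most $\beta$. Hence $\|w^\star\|\le2\beta\sqrt d\,\varrho$, and the last entry of $w^\star$ is at least one. This gives both inequalities.

By Lemma 2.2, $R_fw^\star=(\zeta,1+\langle\xi,\nu\rangle)$ and $Nw^\star=w^\star$. Let $\|w-w^\star\|<\mu/(2\beta)$. Part 3 of that lemma applies to $f$ with $\mathcal C=\mathbb R^d$, so $R_f$ is linear on this ball.

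Write $R_fw=(\tilde p,\tilde r)$, and let $\tilde\tau$ be the value at this point of the linear form associated with $g$ and the cell. Both $\|\tilde p-\zeta\|$ and $|\tilde\tau-1|$ are less than $\mu/(2\beta)$. For every $t\in\mathcal B_i$, the number $\tilde p_i-t\tilde\tau$ therefore has the sign of $\zeta_i-t$. Thus $\tilde p/\tilde\tau$ lies in the cell, and $N$ is linear on the ball. Its matrix is orthogonal because $N$ preserves norms. Rescaling by $\|w^\star\|$ finishes the proof. ∎

Let $L=(\mathrm{Id}+U)/2$. Similarly, $T_0p=p^\star+L_0(p-p^\star)$ whenever $\|p-p^\star\|<\min_i\operatorname{dist}(\zeta_i,\mathcal B_i)$, where $2L_0-\mathrm{Id}$ is orthogonal. Both $L$ and $L_0$ are normal, and
$$\|Lu\|^2+\|u-Lu\|^2=\|u\|^2, \tag{6}$$
with the same identity for $L_0$. Define
$$s=\min_{u\perp\bar w,\ \|u\|=1}\|u-Lu\|,\qquad s_0=\min_{\|u\|=1}\|u-L_0u\|.$$
The local contraction factors of the two algorithms are $\sqrt{1-s^2}$ and $\sqrt{1-s_0^2}$.

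### 4.2 Local rates

The plain rate is controlled by $B$, and the embedded rate by the bordered matrix
$$Q=\begin{bmatrix}0&B^T&c'_J\\-B&0&b'_I\\-c_J'^T&-b_I'^T&0\end{bmatrix}.$$
By (5) and Lemma A.3, $\ker Q$ is spanned by $(x'_J,y'_I,1)$.

**Lemma 4.2.** On $\mathcal S_M$ we have $1/s\lesssim1+\|Q^\dagger\|$ and $1/s_0\lesssim1+\|B^{-1}\|$.

*Proof.* One step from $w$ produces two tuples $(\xi,\nu,\tau,\kappa)$:

- $\omega_f$, with $(\xi,\tau)=\Pi_fw$ and $(\nu,\kappa)=w-\Pi_fw$;
- $\omega_g$, with $(\xi,\tau)=\Pi_gR_fw$ and $(\nu,\kappa)=\Pi_gR_fw-R_fw$.

They depend linearly on $w$ near $w^\star$, and we extend them linearly to all $w$. Then $\|\omega_f\|=\|w\|$ and $\|\omega_f-\omega_g\|=\sqrt2\,\eta$, where $\eta=\|w-Lw\|$.

In this proof, center an arbitrary tuple by setting
$$\xi'=\xi-\tau\xi^\circ,\quad \nu'=\nu-\tau\nu^\circ,\quad \kappa'=\kappa+\langle\nu^\circ,\xi\rangle+\langle\xi^\circ,\nu\rangle-\tau\langle\xi^\circ,\nu^\circ\rangle.$$
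This preserves $\langle\xi,\nu\rangle+\tau\kappa$, which vanishes for both tuples. Near $w^\star$, the pair $(\xi,\nu)/\tau$ from $\omega_f$ satisfies (3), and the pair from $\omega_g$ comes from a point of the cell. Consequently,
$$\omega_f:\quad z'=\tau b'-Ax',\quad \alpha'=\tau c'+A^Ty',\quad \kappa'=-c'^Tx'-b'^Ty',$$
$$\omega_g:\quad (x'_{J^c},\,y'_{I^c},\,z'_I,\,\alpha'_J,\,\kappa')=0.$$
These relations are linear, so they hold for all $w$.

The components that vanish for $\omega_g$ have norm $\lesssim\eta$ for $\omega_f$. Hence $\omega_f$ satisfies $\|Q(x'_J,y'_I,\tau)\|\lesssim\eta$. Subtract a multiple of $w^\star$ from $w$ to make $(x'_J,y'_I,\tau)$ orthogonal to $\ker Q$. This leaves $\eta$ unchanged, and the new $w$ satisfies
$$\|w\|\lesssim\|(x',y',\tau)\|\lesssim(1+\|Q^\dagger\|)\eta.$$
This bounds the distance from the original $w$ to $\mathbb Rw^\star$ and proves the first claim.

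For the plain DRA, the deviations of its two primal-dual pairs from the solution satisfy the same relations with $\tau=0$ and with $\kappa'$ omitted. Thus $\|Bx'_J\|+\|B^Ty'_I\|\lesssim\eta$, where $\eta$ is now the plain residual. The second claim follows. ∎

For linear programs the comparison is exact, and the embedding never worsens the local contraction factor.

**Proposition 4.3.** Let $g$ be conic, and let $P$ be the orthogonal projector onto $\bar w^\perp$. Then, on $\bar w^\perp$,
$$L(\mathrm{Id}-L)^{-1}=P\begin{bmatrix}L_0(\mathrm{Id}-L_0)^{-1}&0\\0&0\end{bmatrix}P.$$
In particular, $s\ge s_0$.

*Proof.* Here $w^\star=(p^\star,1)$, and $\Pi_g(p,r)=(\operatorname{Prox}_gp,r)$ for $r>0$. Let $\tau$ be the linear form associated with $f$. Near $w^\star$ we get $T(p,r)=(\tau T_0(p/\tau),\tau)$. Therefore
$$L(p,r)=\tau w^\star+\big(L_0(p-\tau p^\star),\,0\big)$$
for all $(p,r)$. The first block of $(\mathrm{Id}-L)(p,r)$ is $(\mathrm{Id}-L_0)(p-\tau p^\star)$. Since $L$ preserves $\bar w^\perp$, applying $P$ gives the identity.

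By (6), the squared norm of its left-hand side is $s^{-2}-1$, and that of the matrix in brackets is $s_0^{-2}-1$. Hence $s\ge s_0$. ∎

**Remark 4.4.** Consider minimizing $cx$ subject to $ax\le b$ in one variable, with $ac<0$. The plain DRA reflects in two lines that meet at angle $\arctan|a|$. Since $\|w^\star\|^2=1+(b^2+c^2)/a^2$, Proposition 4.3 gives
$$s_0^{-2}=1+\frac1{a^2},\qquad s^{-2}=1+\frac1{a^2+b^2+c^2}.$$
One small number makes the plain method slow, whereas the embedded method is slow only if three numbers are small. For standard Gaussian data the respective means are $+\infty$ and $2$.

### 4.3 A global iteration bound

We need a bound that is linear in $1/\delta$, because the tail of $1/\delta$ is too heavy for any higher power.

**Proposition 4.5.** Write $w^k=\theta_k\bar w+u^k$ with $u^k\perp\bar w$. Then
$$K_\varepsilon\le\frac4{s^2}\Big(\frac{12}\delta+\log_2\frac1\varepsilon\Big), \tag{7}$$
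$$K_\varepsilon\le1+2\varepsilon^{-2}\log(1/\delta), \tag{8}$$
$$\theta_k\ge\delta,\qquad \|u^k\|\le\frac2{s\delta}\|w^{k+1}-w^k\|. \tag{9}$$

*Proof.* For any $w$, and any $w'$ in the ball of Lemma 4.1,
$$\langle Nw,Uw'\rangle=\langle Nw,Nw'\rangle\ge\langle w,w'\rangle=\langle Uw,Uw'\rangle.$$
Since $U$ maps the ball onto itself, $\langle Nw-Uw,\bar w\rangle\ge\delta\|Nw-Uw\|$. The deviation $e^k=w^{k+1}-Lw^k$ from the linear iteration thus satisfies
$$\delta\|e^k\|\le\theta_{k+1}-\theta_k. \tag{10}$$
In particular, $\theta_k$ is nondecreasing and at least $\delta$. Also,
$$s\|u^k\|\le\|w^k-Lw^k\|\le\|w^{k+1}-w^k\|+\|e^k\|,$$
which together with (10) gives (9).

As $N$ preserves norms, $\|w^{k+1}\|^2=\|w^k\|^2-\|w^{k+1}-w^k\|^2$. For $k\le K_\varepsilon$ we obtain $\delta^2\le\|w^k\|^2\le(1-\varepsilon^2)^{k-1}$, and (8) follows. The lower bound on $\|w^k\|$ used here is that of [O'D21, Lem. 5.1].

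It remains to prove (7). Both $\|u^k\|$ and $t_k=\|u^k\|/\theta_k$ are nonincreasing, and $t_1\le1/\delta$. The map $\mathrm{Id}-T$ is nonexpansive and vanishes at $\theta_k\bar w$, so the stopping test holds once $t_k\le\varepsilon$.

Group the iterations into blocks of length $\lceil3/s^2\rceil\le4/s^2$. Denote the values at the start of a block by $u,\theta,t$, and those at its end by $u^+,\theta^+,t^+$. By (6) and (10),
$$\|u^+\|\le\tfrac14\|u\|+(\theta^+-\theta)/\delta.$$
Consider the blocks that start with $t>\varepsilon$. At most $1+\log_2(1/(\delta\varepsilon))$ of them satisfy $\|u^+\|\le\|u\|/2$. In each of the others, $\theta^+-\theta\ge\delta\|u\|/4$, and hence also
$$2\|u\|(\|u\|-\|u^+\|)\ge\|u\|^2-\|u^+\|^2\ge(\theta^+)^2-\theta^2\ge\theta\delta\|u\|/2.$$
These two inequalities give
$$1/t^+\ge1/t+\delta/4\qquad\text{and}\qquad t^+\le t-\delta/4.$$
The first allows at most $1+4/\delta$ such blocks with $t>1$, and the second at most $4/\delta$ with $t\le1$. In total there are at most $11/\delta+\log_2(1/\varepsilon)$ blocks, which proves (7). ∎

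## 5 Smoothed Analysis of the Embedded Algorithm

### 5.1 Averaging the local rate

The next estimate holds however large or nearly degenerate the solution is.

**Proposition 5.1.** For every measurable $\psi\ge0$,
$$\mathbb E[s^{-2}\psi(\zeta);\mathcal S_M]\lesssim\mathbb E[\psi(\zeta);\mathcal S].$$

*Proof.* By Lemma 4.2, it suffices to show that $\mathbb E[\|Q^\dagger\|_F^2\,1_{\mathcal S_M}\mid\zeta]\lesssim1$. If $B$ is empty, then $Q^\dagger=0$, so assume otherwise.

Choose orthonormal bases $(h_j)$ of $\mathbb R^J$ and $(a_i)$ of $\mathbb R^I$, extended by zeros, with $x'=\|x'\|h_1$ and $y'=\|y'\|a_1$. Put $B_{ij}=a_i^TAh_j$. Let $\Delta=\det(B_{ij})$, and use subscripts for its partial derivatives with respect to these entries. Set $W=1+\|x'\|^2+\|y'\|^2$.

By (4), the conditional law of $A$ is a Gaussian law reweighted by $\Delta^2$. Write $\mathbb E_0$ for expectation under that Gaussian law. Its conditional variance along any line with direction $a_ih_j^T$ is
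$$\frac{\sigma^2}{1+(h_j^Tx)^2+(a_i^Ty)^2}.$$
This is $\gtrsim1/W$ for $i=j=1$. It is $\gtrsim1$ for $i,j\ge2$, because then $h_j^Tx=h_j^Tx^\circ$ and $a_i^Ty=a_i^Ty^\circ$.

The mean square of an affine function of a random variable is at least the squared slope times the variance. Since $\Delta$ and $\Delta_{11}$ are affine in each entry, we obtain for $i,j\ge2$
$$\mathbb E_0\Delta_{ij}^2\lesssim\mathbb E_0\Delta^2,\qquad \mathbb E_0\Delta_{11,ij}^2\lesssim\mathbb E_0\Delta_{11}^2\lesssim W\,\mathbb E_0\Delta^2.$$
On $\mathcal S_M$, the norms of $B$, $Bx'_J=b'_I$, and $B^Ty'_I=-c'_J$ are $\lesssim1$. Lemma A.3 therefore gives
$$\Delta^2\|Q^\dagger\|_F^2\,1_{\mathcal S_M}\lesssim\sum_{i,j\ge2}\Delta_{ij}^2+\frac1W\Big(\Delta_{11}^2+\sum_{i,j\ge2}\Delta_{11,ij}^2\Big).$$
Apply $\mathbb E_0$ and divide by $\mathbb E_0\Delta^2$. The factors $W$ cancel, and the claim follows. ∎

### 5.2 Size and margin of the solution

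**Proposition 5.2.** For $t\ge1$, we have $\mathbb P(\mathcal S,\,X\ge t)\le\Lambda\log(2t)/t$. If $g$ is conic, then $\mathbb P(\mathcal S,\,X\ge t)\le\Lambda/t$.

*Proof.* We use three transformations of the data. Each preserves regularity and the cell of the solution. Injectivity can therefore be checked cell by cell, and no union bound over cells is needed. In each step, $\ell\gtrsim1$ is chosen small enough that the displacements satisfy the hypothesis of Lemma A.1.

*Step 1: the value $v$.* For a scalar $a$ with $av\ge0$, consider
$$(A,b',c')\mapsto(A+a\,b'c'^T,\;b',\;c'). \tag{11}$$
This map is injective, preserves volume, and moves data in $\mathcal S_M$ by $\lesssim|a|$. It multiplies $\det B$ by $1+av$. By (5), the new centered solution is $(\xi',\nu')/(1+av)$, so $v$ becomes $v/(1+av)$. Thus $1/v$ increases by $a$.

The images of $\{D\in\mathcal S_M\mid v\ge V\}$ for $a=0,1/V,2/V,\ldots$ with $a\le\ell$ are consequently disjoint, and there are at least $\ell V$ of them. Negative $v$ is treated with negative $a$. By Lemma A.1,
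$$\mathbb P(\mathcal S_M,\,|v|\ge V)\lesssim1/V. \tag{12}$$

*Step 2: the size $\varrho$.* For $\lambda\ge1$ and $y'\ne0$, consider
$$(A,b',c')\mapsto\Big(A-(\lambda-1)\frac{y'c'^T}{\|y'\|^2},\;\; b'-(\lambda-1)\frac{v\,y'}{\|y'\|^2},\;\; c'\Big).$$
By (5), the new centered solution is $(\xi',\nu'/\lambda)$, and $v$ is unchanged.

To find the Jacobian, use the coordinates $(A,x'_J,y'_I,b'_{I^c},c'_{J^c})$, in which Lebesgue measure on the data has density $\det(B)^2$. In these coordinates:

- $y'_I$ is divided by $\lambda$, which contributes $\lambda^{-|I|}$;
- $B$ is multiplied on the left by $\mathrm{Id}+(\lambda-1)y'_Iy_I'^T/\|y'\|^2$, which contributes $\lambda^{|I|}$ and multiplies $\det(B)^2$ by $\lambda^2$;
- $A_{IJ^c}$ is translated by a function of $(y'_I,c'_{J^c})$, and all other coordinates are fixed.

So the map is injective and multiplies volume by $\lambda^2$. Symmetrically, for $x'\ne0$ the map
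$$(A,b',c')\mapsto\Big(A+(\lambda-1)\frac{b'x'^T}{\|x'\|^2},\;\; b',\;\; c'+(\lambda-1)\frac{v\,x'}{\|x'\|^2}\Big)$$
gives the solution $(\xi'/\lambda,\nu')$, preserves $v$, and multiplies volume by $\lambda^2$.

Let $R,V\ge1$, and let $\mathcal V\subseteq[-V,V]$ be measurable. If $v\in\mathcal V$ and $\|y'\|\ge R$, the first map moves the data by $\lesssim(\lambda-1)V/R$, so we may take $\lambda=1+\ell R/V$. The second map handles $\|x'\|\ge R$. Since $\varrho\lesssim1+\|x'\|+\|y'\|$ on $\mathcal S_M$, Lemma A.1 yields
$$\mathbb P(\mathcal S_M,\,v\in\mathcal V,\,\varrho\ge R)\lesssim\min\{1,V^2/R^2\}\;\mathbb P(\mathcal S_{M+1},\,v\in\mathcal V). \tag{13}$$
Splitting $|v|$ into dyadic ranges and using (12), we get
$$\mathbb P(\mathcal S_M,\,\varrho\ge R)\lesssim\sum_{j\ge0}2^{-j}\min\{1,4^j/R^2\}\lesssim1/R. \tag{14}$$

*Step 3: the margin $\mu$.* We claim that, for $a>0$ and $V\in[0,+\infty]$,
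$$\mathbb P(\mathcal S_M,\,\mu\le a,\,\varrho\ge R,\,|v|\le V)\lesssim\min\{1,a\}\;\mathbb P(\mathcal S_{M+1},\,\varrho\ge R/2,\,|v|\le V+1). \tag{15}$$
We may assume $a<1/(4\beta)$. Then some $\zeta_i$ is within $a$ of an endpoint of its interval. Fix $i$ and the side, at the cost of a factor $2d$.

Keeping $A$ fixed, move $\zeta_i$ away from that endpoint by $0,a,2a,\ldots$, up to $\ell\le1/(2\beta)$, and recompute $(b,c)$ from (3). These translations preserve the cell and volume, and their images are disjoint. Each changes only one of $(\xi',b')$ and $(\nu',c')$. By (5), it therefore changes $D$, $\varrho$, and $v$ by $\lesssim$ its length. For small $\ell$ the images lie in the event on the right of (15). There are at least $\ell/a$ of them, so Lemma A.1 proves the claim.

*Step 4: conclusion.* If $X\ge t$, then $\varrho\ge2^j$ and $\mu\le2^{j+1}/t$ for some integer $j\ge0$. By (14) and (15),
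$$\mathbb P(\mathcal S_M,\,X\ge t)\lesssim\sum_{j\ge0}2^{-j}\min\{1,2^j/t\}\lesssim\log(2t)/t.$$

Now let $g$ be conic. Then $\zeta^\circ=0$ and $X=\max\{\varrho,X'\}$, where $X'=\varrho/\min_{i:\,\mathcal B_i\ne\emptyset}|\zeta_i|$. The tail of $\varrho$ is bounded by (14).

Apply (11) with $a=\ell$ if $v\ge0$ and $a=-\ell$ otherwise. This map preserves the sign of $v$, so it is injective. It shrinks $\zeta$, so it does not decrease $X'$, and afterwards $|v|\le1/\ell$. Using (13) in place of (14), we obtain
$$\mathbb P(\mathcal S_M,\,X'\ge t)\le3\,\mathbb P(\mathcal S_{M+1},\,X\ge t,\,|v|\le1/\ell)\lesssim\sum_{j\ge0}4^{-j}\min\{1,2^j/t\}\lesssim1/t.$$
In both cases Lemma A.2 removes the truncation. ∎

### 5.3 Proof of Theorem 3.1

Let $\nu_g=1$ if $g$ is conic and $\nu_g=2$ otherwise. On the event $X\le\varepsilon^{-2}$, inequality (7) gives $K_\varepsilon\le\Lambda s^{-2}\psi(\zeta)$, where
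$$\psi(\zeta)=\big(X+\log(2/\varepsilon)\big)1_{X\le\varepsilon^{-2}}.$$
Integrating the tail bound of Proposition 5.2 shows that $\mathbb E[\psi;\mathcal S]\le\Lambda\log^{\nu_g}(2/\varepsilon)$. By Proposition 5.1 and Lemma A.2, a bound of the same form holds for $\mathbb E[s^{-2}\psi;\mathcal S]$.

On the event $X>\varepsilon^{-2}$ we use (8). By Proposition 5.2, this event contributes at most
$$\Lambda\varepsilon^{-2}\,\mathbb E[\log(2X);\,\mathcal S,\,X>\varepsilon^{-2}]\le\Lambda\log^{\nu_g}(2/\varepsilon).$$
This proves part 1.

Taking $\psi=1$ in Proposition 5.1 and applying Lemma A.2 gives $\mathbb E[s^{-2};\mathcal S]\le\Lambda$. Part 2 then follows from (7).

For part 3, let $k=K_\varepsilon$. By (9), $\|w^k\|\le1$, and Lemma 4.1,
$$w^k=\lambda w^\star+u^k,\qquad \lambda\ge\delta^2,\qquad \|u^k\|\le2\varepsilon/(s\delta).$$
Nonexpansiveness of $R_f$ implies that $\|(\xi^k,\nu^k,\tau^k)-\lambda(\xi,\nu,1)\|\le\|u^k\|$. Also $\|(\xi,\nu,1)\|\le\|w^\star\|\le1/\delta$. If $4\varepsilon\le s\delta^4$, then $\tau^k\ge\delta^2/2$ and
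$$\Big\|\frac{(\xi^k,\nu^k)}{\tau^k}-(\xi,\nu)\Big\|\le\frac{\|u^k\|\,\|(\xi,\nu,1)\|}{\tau^k}\le\frac{4\varepsilon}{s\delta^4}.$$
By Markov's inequality and Proposition 5.2, we have $1/s\le\Lambda\gamma^{-1/2}$ and $1/\delta\le\Lambda\gamma^{-9/8}$ outside a subset of $\mathcal S$ of probability at most $\gamma$. Elsewhere on $\mathcal S$, $4\varepsilon/(s\delta^4)\le\Lambda\varepsilon\gamma^{-5}$, which proves part 3. ∎

## 6 Lower Bound without the Embedding

We now consider the standard Gaussian linear program. Here $J=\{1,\ldots,n\}$ and $\zeta=(x,z-y)$. Put $\rho=\min_i|z_i-y_i|$.

### 6.1 Slow instances

We first show that the iterates cannot avoid the slow local behavior when all slacks and multipliers of the optimal basis are large.

**Lemma 6.1.** Let $D\in\mathcal S$ and $G=\|(b,c)\|$, and suppose that $\rho\ge4G$. Then, for all $k$,
$$\|p^k-p^\star\|\ge\tfrac\rho2\exp(-4kG^2/\rho^2),\qquad \|p^{k+1}-p^k\|\ge s_0\tfrac\rho2\exp(-4kG^2/\rho^2).$$

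*Proof.* Both left-hand sides are nonincreasing in $k$. The first step has length $\|\operatorname{Prox}_f0\|\le G$. Indeed, $\operatorname{Prox}_f0$ is the orthogonal sum of the least-norm point of $\{Ax+z=b\}$ and a projection of $-(c,0)$.

The iterates converge to $p^\star$ [LM79], and $\|p^1-p^\star\|=\|\zeta\|\ge\rho$. Let $k_0$ be the first index at which the distance is less than $\rho$. That distance is at least $\rho-G\ge\rho/2$, and from then on the error is multiplied by $L_0$ at each step.

By (6), the ratio of squared distances at step $k_0$ is at least $1-4G^2/\rho^2\ge\exp(-8G^2/\rho^2)$. Later ratios are no smaller, since normality gives $\|L_0u\|^2\le\|u\|\|L_0^2u\|$. This proves both bounds for $k\ge k_0$, and monotonicity extends them to $k<k_0$. ∎

### 6.2 Probability of a slow instance

**Lemma 6.2.** We have $\mathbb P(\mathcal S)=\binom mn2^{-m}$. For $R\ge\Lambda$, the event
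$$E_R=\{\|D\|\le\Lambda,\ \ \|B^{-1}\|\le\Lambda R,\ \ \rho\ge R/\Lambda\}$$
satisfies $\mathbb P(E_R\mid\mathcal S)\ge1/(10R)$.

*Proof.* We start with the classical sign-invariance argument (see [AM85]). For a fixed set $I$ of $n$ rows, define
$$x=B^{-1}b_I,\qquad z=b-Ax,\qquad y_I=-B^{-T}c,\qquad y_{I^c}=0.$$
Almost surely, $I$ is the optimal basis exactly when $y_I>0$ and $z_{I^c}>0$. Negating row $i$ of $(A,b)$ negates just the $i$th of these $m$ numbers. It preserves the distribution and the inequalities defining $E_R$.

Thus $I$ is optimal with probability $2^{-m}$, independently of those inequalities. This gives $\mathbb P(\mathcal S)$. It also reduces the second claim to the fixed basis $I=\{1,\ldots,n\}$, without conditioning.

Let $B_1$ consist of the first $n-1$ rows of $B$, and let $h$ be a unit vector in its kernel, chosen as a function of $B_1$. Write the last row as $a^TB_1+th^T$, and put $\omega=(-a,1)$. The scalar $t$ is standard normal and independent of $D^\flat$, the data with $t$ replaced by zero. Direct multiplication gives
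$$B^{-1}=[\,B_1^\dagger\ \ 0\,]+h\omega^T/t. \tag{16}$$

Let $\chi_i$ be the reciprocal norm of column $i$ of $B_1^\dagger$. It is the distance from row $i$ of $B_1$ to the span of the other rows, so it has a chi distribution with two degrees of freedom. Each of
$$\chi_i\omega_i\ \ (i<n),\qquad h^Tc,\qquad \omega^Tb_I/\|\omega\|,\qquad (Ah)_i\ \ (i>n)$$
is standard normal. By a union bound, with probability at least $1/2$ these variables and the $\chi_i$ all have magnitudes in $[1/\Lambda,\Lambda]$, and $\|D^\flat\|\le\Lambda$.

This event is independent of $t$. On it, (16) shows that each of $y_i$ ($i\le n$) and $z_i$ ($i>n$) has the form $a_1/t+a_2$ with $|a_1|\ge1/\Lambda$ and $|a_2|\le\Lambda$. For $R\ge\Lambda$, the additional condition $1/(2R)\le|t|\le1/R$ therefore implies $E_R$. That condition has probability at least $1/(5R)$. ∎

### 6.3 Proof of Theorem 3.2

On $\mathcal S\cap E_R$, Lemma 4.2 gives $s_0\ge1/(\Lambda R)$, and $\|p^k\|\le2\|p^\star\|\le\Lambda R$. By Lemmas 6.1 and 6.2, there is a fixed $\Lambda_1=d^{C_1}$ with the following property. For every $R\ge\Lambda_1$, with conditional probability at least $1/(10R)$, all $k$ satisfy
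$$\|p^k-p^\star\|\ge\frac R{\Lambda_1}e^{-\Lambda_1k/R^2},\qquad \frac{\|p^{k+1}-p^k\|}{1+\|p^k\|}\ge\frac1{\Lambda_1R}e^{-\Lambda_1k/R^2}. \tag{17}$$
The second inequality implies
$$K^0_\varepsilon\ge\frac{R^2}{\Lambda_1}\log\frac1{\Lambda_1R\varepsilon}.$$

For part 1, take $R=1/(3\Lambda_1\varepsilon)$. If $R\ge\Lambda_1$, we get $\mathbb E[K^0_\varepsilon\mid\mathcal S]\ge1/(30\Lambda_1^2\varepsilon)$. Otherwise this bound follows from $K^0_\varepsilon\ge1$.

The expectation in part 2 is at least $R/(10\Lambda_1)$ for every $R\ge\Lambda_1$, so it is infinite.

For part 3, the distance from the candidate to the solution equals $\|p^k-p^\star\|$, because its primal and dual errors are orthogonal. Take $R=1/(20\gamma)$. If $R\ge3\Lambda_1$, then with conditional probability at least $\gamma$, both (17) holds and $\|p^K-p^\star\|\le1$. In that case $K\ge R^2/\Lambda_1$. Hence $\mathbb E[K\mid\mathcal S]\ge1/(400\Lambda_1\gamma)$. If $R<3\Lambda_1$, this bound follows from $K\ge1$. ∎

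## Appendix A: Supporting Results

**Lemma A.1.** Let $E\subseteq\mathcal S_M$ be measurable. Let $\Phi$ be an injective map on $E$ that multiplies volume by a constant $\Theta$ and moves each point by at most $1/(3M\beta^2)$. Then $\mathbb P(E)\le3\,\mathbb P(\Phi E)/\Theta$.

*Proof.* Put $a=1/(3M\beta^2)$. Since $\|D-\bar D\|\le2M$ on $E$,
$$\log\frac{\phi(D)}{\phi(\Phi D)}\le\frac{4Ma+a^2}{2\sigma^2}<1.$$
Integrate over $E$ and change variables. ∎

**Lemma A.2.** Let $Y\ge0$ be a measurable function of $D$, and let $\Theta>0$. Suppose that $\mathbb E[Y;\mathcal S_M]\lesssim\Theta$ for every $\sigma$, every $\beta$ admissible in §3.1, and every $M\ge\beta$. Then $\mathbb E[Y;\mathcal S]\le\Lambda\Theta$.

*Proof.* Let $n_D=mn+m+n$. Let $\phi'$ and $\mathbb E'$ correspond to the variance $\sigma^2n_D/(n_D-1)$, for which $2\beta$ is admissible. Then
$$\phi(D)\le2\exp\Big(-\frac{\|D-\bar D\|^2}{2n_D\sigma^2}\Big)\phi'(D).$$
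If $\|D\|\ge(j+1)\beta$, then $\|D-\bar D\|\ge j\sigma$. Summing over shells gives
$$\mathbb E[Y;\mathcal S]\le2\sum_{j\ge0}e^{-j^2/(2n_D)}\,\mathbb E'[Y;\mathcal S_{(j+2)\beta}]\le\Lambda\Theta.\qquad∎$$

**Lemma A.3.** Let $B$ be nonsingular, let $x,y$ be vectors of matching size, and set
$$Q=\begin{bmatrix}0&B^T&-B^Ty\\-B&0&Bx\\y^TB&-x^TB^T&0\end{bmatrix}.$$
Then $\ker Q$ is spanned by $(x,y,1)$.

Express $B$ in orthonormal bases of its domain and range in which $x$ and $y$, respectively, are multiples of the first basis vector. Let $\Delta$ be its determinant, with subscripts denoting partial derivatives. Put $W=1+\|x\|^2+\|y\|^2$ and $\Gamma=\|B\|^2+\|Bx\|^2+\|B^Ty\|^2$. Then
$$\tfrac12\Delta^2\|Q^\dagger\|_F^2\le\sum_{i,j\ge2}\Delta_{ij}^2+\frac1W\Big(\Delta_{11}^2+2\Gamma\sum_{i,j\ge2}\Delta_{11,ij}^2\Big).$$

*Proof.* Let $Q_0$ be the matrix obtained by deleting the last row and column of $Q$. It is nonsingular. Let $E$ be the identity matrix with the column $-(x,y)$ appended. Then $Q=E^TQ_0E$, which identifies the kernel.

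The skew-symmetric matrix $G=\operatorname{diag}(Q_0^{-1},0)$ satisfies $QGQ=Q$. Hence $Q^\dagger=PGP$, where $P$ projects onto $(x,y,1)^\perp$. It follows that
$$\tfrac12\|Q^\dagger\|_F^2=\|B^{-1}\|_F^2-\frac{\|B^{-1}y\|^2+\|B^{-T}x\|^2}W.$$
By Cramer's rule, multiplying the right-hand side by $\Delta^2$ gives
$$\sum_{i,j\ge2}\Delta_{ij}^2+\frac1W\Big(\Delta_{11}^2+(1+\|x\|^2)\sum_{j\ge2}\Delta_{1j}^2+(1+\|y\|^2)\sum_{i\ge2}\Delta_{i1}^2\Big).$$
For $j\ge2$, expansion along the first column yields $\Delta_{1j}=-\sum_{i\ge2}B_{i1}\Delta_{11,ij}$. Also $(1+\|x\|^2)\sum_iB_{i1}^2\le\Gamma$. By the Cauchy-Schwarz inequality,
$$(1+\|x\|^2)\sum_{j\ge2}\Delta_{1j}^2\le\Gamma\sum_{i,j\ge2}\Delta_{11,ij}^2.$$
The last sum is bounded in the same way after transposing. ∎
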